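\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\one}{\mathbf{1}}

\title{Every Ferromagnetic Ising Model Has Exact Knockoffs with Optimal Separation up to a Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact knockoffs control the false discovery rate (FDR), but they have power only if they differ from the original features. For a binary feature $X_j$, the probability of differing is at most $4v_j$, where $v_j$ is the mean conditional variance of $X_j$ given the other features. We show that Ising models with nonnegative couplings nearly attain this bound for all features at once. For every such model and every $v\in(0,1/4]$, there are exact knockoffs that differ from each feature having $v_j\ge v$ with probability at least $c\,v_j/\log(1/v)$. The constant $c$ is universal, and the graph, the coupling strengths and the external fields are arbitrary. This construction is not claimed to be efficient. A simpler one achieves $v_j^2/2$ in linear time, given the parameters, precomputed weights and an independent unlabeled observation. For bounded responses with enough signals whose effects have constant sign, the first construction needs only logarithmic factors more observations than any valid model-X test. Both structural assumptions matter: we give an Ising model with negative couplings, and a totally positive model with higher-order interactions, in which every $v_j\ge 1/10$ but all exact knockoffs change a vanishing expected fraction of the features.
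\end{abstract}

\section{Introduction}

Many variable selection problems have binary features, such as indicators of mutations, symptoms or exposures. The knockoff filter of \citet{barber15}, in the model-X form of \citet{candes18}, controls the FDR in such problems without a model for the response. It compares each feature with a synthetic copy. Copies identical to the originals are valid but find nothing, so the difficulty is to construct copies that are both exact and different.

\citet{xie18} posed this problem for Ising and multivariate Bernoulli features. Their exact construction inverts a parametrization of a table of exponential size. They note that the inversion may fail to return a distribution, particularly for rare features. Their power theorem for linear models assumes that the features and knockoffs jointly satisfy a compatibility condition, and so leaves open when such knockoffs exist.

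Other work gives exact samplers under structural assumptions. \citet{sesia19} treat hidden Markov models, and \citet{gimenez19} treat certain Bayesian networks. \citet{bates21} give a general sampler whose cost is exponential in the treewidth. For large Ising grids they hold a separating set of features fixed, and \citet{huang20} use a similar device when the parameters are unknown. \citet{liu19} and \citet{spector22} show, mainly for Gaussian features, how strongly power depends on the choice of knockoffs. To our knowledge, no earlier result guarantees useful Ising knockoffs with both the graph and the coupling strengths unrestricted.

There is a natural benchmark. Write $v_j=\E\Var(X_j\mid X_{-j})$. This quantity limits every model-X test of feature $j$, and resampling $X_j$ alone changes it with probability $2v_j$. Knockoffs must resample all features together, in a way that survives every pattern of swaps. We ask how much this requirement costs.

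\textbf{Our contributions.} For Ising features with known parameters and nonnegative couplings, the cost is at most logarithmic. Specifically, we
\begin{enumerate}
\item give an exact sampler with $P(\tilde X_j\neq X_j)\ge v_j^2/2$ for all $j$, which takes linear time given precomputed weights and an unlabeled observation (Theorem~\ref{thm:fast});
\item prove our main result, the existence of exact knockoffs within a factor $O(\log(1/v))$ of the best possible for every feature with $v_j\ge v$ (Theorem~\ref{thm:main});
\item deduce FDR control and, for bounded responses and effects of constant sign, detection at the optimal sample size up to logarithms, provided there are at least $1/q$ detectable signals at FDR level $q$ (Theorem~\ref{thm:power});
\item show that no dimension-free guarantee of this kind holds for general Ising models, or for general totally positive binary laws (Theorem~\ref{thm:counter}).
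\end{enumerate}

The proofs use three existing devices. Placing an auxiliary spin on an edge is the decoration transformation \citep{fisher59}, used here in the spirit of \citet{edwards88}. Revealing random coordinates to weaken dependence is due to \citet{montanari08} and \citet{raghavendra12}. Revealing a coordinate with a probability that depends on its value is the basic step of the field dynamics of \citet{chen21}. We combine them through two inequalities, Lemmas~\ref{lem:weights} and~\ref{lem:affinity}, whose constants do not depend on the model.

\section{Preliminaries}

\subsection{Model-X Knockoffs and Separation}

Let $X\in\{0,1\}^p$ have a strictly positive law, and let $Y$ be the response.

\begin{definition}[\citealp{candes18}]
A vector $\tilde X$ is a knockoff of $X$ if it is independent of $Y$ given $X$, and the law of $(X,\tilde X)$ is unchanged by swapping $X_j$ with $\tilde X_j$ for any set of indices $j$.
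\end{definition}

The \emph{separation} of feature $j$ is
\[
d_j=\tfrac12P(X_j\ne\tilde X_j)=\Var(X_j)-\Cov(X_j,\tilde X_j).
\]
Put $u_j(x)=P(X_j=1\mid X_{-j}=x_{-j})$ and $\zeta_j(x)=x_j-u_j(x)$. Then
\[
v_j=\E[u_j(1-u_j)]=\E\zeta_j^2=\tfrac12\E|\zeta_j|.
\]
Given $X_{-j}$, the pair $(X_j,\tilde X_j)$ is exchangeable, so its entries differ with probability at most $2\min(u_j,1-u_j)$. Hence every knockoff satisfies
\begin{equation}\label{eq:upper}
d_j\le 2v_j.
\end{equation}

We call $Z$ a \emph{decoupling variable} if it is generated without using $Y$ and the coordinates of $X$ are independent given $Z$. Draw $\tilde X$ afresh from the law of $X$ given $Z$. Then $\tilde X$ is a knockoff, because the swap property already holds conditionally on $Z$. Its separation is
\begin{equation}\label{eq:latent}
d_j=\E\Var(X_j\mid Z)=\E\Var(X_j\mid Z,X_{-j}).
\end{equation}
All our constructions have this form. Conditioning on $Z$ also gives
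\begin{equation}\label{eq:recon}
\Cov\big((X,\tilde X)\big)\succeq \mathrm{diag}(d,d),\qquad
\E\Var(X_j\mid X_{-j},\tilde X)\ge d_j .
\end{equation}
The first inequality implies the compatibility condition of \citet[Condition 4]{xie18}, with squared constant $\min_jd_j$. The second controls the reconstructability measure of \citet{spector22}, which can never exceed $v_j$.

\subsection{Ferromagnetic Ising Models}

An Ising model has the form
\[
P(x)\propto\exp\Big\{\sum_j\Theta_{jj}x_j+\sum_{j<k}\Theta_{jk}x_jx_k\Big\},\qquad x\in\{0,1\}^p,
\]
with $\Theta$ symmetric. Its edge set $\mathcal E$ consists of the pairs with $\Theta_{jk}\neq0$. It is a \emph{ferromagnet} if $\Theta_{jk}\ge0$ for $j\ne k$. The fields $\Theta_{jj}$ may have either sign. Our results also cover models that become ferromagnets when some features are recoded as $1-x_j$.

With $\sigma_j=2x_j-1$ and $t_{jk}=\tanh(\Theta_{jk}/4)$ for $j\ne k$, we can write
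\begin{equation}\label{eq:spin}
P(x)\propto\prod_j\varphi_j(x_j)\prod_{j<k}(1+t_{jk}\sigma_j\sigma_k)
\end{equation}
for positive functions $\varphi_j$. We set $t_{jj}=0$. A ferromagnet remains one after conditioning on some coordinates, or after reweighting by positive functions of single coordinates.

\subsection{Two Inequalities}

A positive law is \emph{totally positive} if $P(x\vee x')P(x\wedge x')\ge P(x)P(x')$. Equivalently, the mixed second differences of $\log P$ are nonnegative. Ferromagnets are totally positive. The FKG inequality \citep{fkg71} says that, under such a law, any two increasing functions have nonnegative covariance.

The second inequality concerns the affinity $\rho(P_0,P_1)=\sum_o\sqrt{P_0(o)P_1(o)}$, which is multiplicative over product laws. Suppose $B$ is Bernoulli$(u)$ and an observation $O$ has law $P_b$ given $B=b$. By Cauchy--Schwarz,
\begin{equation}\label{eq:aff}
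\E\Var(B\mid O)=u(1-u)\sum_o\frac{P_0(o)P_1(o)}{uP_1(o)+(1-u)P_0(o)}
\ge u(1-u)\,\rho(P_0,P_1)^2 .
\end{equation}

\section{Ferromagnetic Knockoff Procedure}

Throughout this section $X$ follows a ferromagnet with known parameters.

\subsection{Exact Construction}\label{sec:construction}

The basic construction uses positive weights $y_1,\dots,y_p$, supplied by Lemma~\ref{lem:weights} below, and a reference observation $X'$ that is an independent copy of $X$.

\begin{itemize}
\item \textbf{Step 1:} Given $X'$, put each $j$ in a set $A$ independently with probability $\frac25|\zeta_j(X')|$.

\item \textbf{Step 2:} For each ordered pair $(j,k)$ that forms an edge inside $A$, define $\alpha_{jk}>0$ by
\[
\alpha_{jk}^2=\frac{t_{jk}\,(t_{jk}+y_k/y_j)}{1+t_{jk}\,y_k/y_j}.
\]

\item \textbf{Step 3:} Independently for each edge inside $A$, draw $S_{jk}=S_{kj}\in\{-1,1\}$ with
\[
P(S_{jk}=s\mid X=x,A)=\frac{(1+\alpha_{jk}s\sigma_j)(1+\alpha_{kj}s\sigma_k)}{2(1+t_{jk}\sigma_j\sigma_k)} .
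\]

\item \textbf{Step 4:} Set $Z=(A,X_{A^c},S)$, and draw $\tilde X$ from the law of $X$ given $Z$.
\end{itemize}

Direct calculation gives
\begin{equation}\label{eq:alpha}
\alpha_{jk}\alpha_{kj}=t_{jk},\qquad
\frac{1-\alpha_{jk}^2}{1-t_{jk}^2}=\frac1{1+t_{jk}\,y_k/y_j}.
\end{equation}
Thus $\alpha_{jk}<1$, and Step 3 defines a probability law. Its denominators cancel the factors of \eqref{eq:spin} that lie inside $A$. Since $A$ is independent of $X$,
\begin{equation}\label{eq:product}
P(x_A\mid Z)\propto\prod_{j\in A}\Big[\varphi_j(x_j)\prod_{k\notin A}(1+t_{jk}\sigma_j\sigma_k)\prod_{k\in A:\,\{j,k\}\in\mathcal E}(1+\alpha_{jk}S_{jk}\sigma_j)\Big].
\end{equation}
So $Z$ is a decoupling variable.

Each edge spin reveals something about both endpoints, and the weights decide how this loss is shared. Step 1 selects features that are easy to change in the reference observation. We will see that, in a ferromagnet, such features are on average only weakly coupled to one another.

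\subsection{Theoretical Results}

\begin{theorem}\label{thm:fast}
For every ferromagnet there are weights $y$ for which Steps 1--4 give exact knockoffs with
\[
d_j\ge v_j^2/4\qquad\text{for all }j .
\]
Given $y$ and $X'$, the construction takes $O(p+|\mathcal E|)$ real arithmetic operations and elementary function evaluations.
\end{theorem}

The proof rests on the following lemma. For totally positive Gaussian laws, the precision matrix has nonpositive off-diagonal entries \citep{karlin83}. Here the covariance matrix of the residuals $\zeta_j$ plays that role.

\begin{lemma}\label{lem:weights}
Let $N_{jk}=t_{jk}\E|\zeta_j\zeta_k|$. For every nonnegative vector $y$,
\begin{equation}\label{eq:quad}
\sum_{j,k}N_{jk}y_jy_k\le5\sum_jv_jy_j^2 .
\end{equation}
Moreover, there is a strictly positive $y$ with $\sum_kN_{jk}y_k\le5v_jy_j$ for all $j$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
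Fix $j\neq k$ and condition on all other coordinates. Let $a,b,c,d$ be the conditional probabilities of $(X_j,X_k)=00,01,10,11$. Put
\[
\Delta=ad-bc,\qquad \Gamma=bc(a+d)+ad(b+c),\qquad \Pi=(a+b)(a+c)(b+d)(c+d).
\]
In cell $00$ we have $\zeta_j\zeta_k=bc/\{(a+b)(a+c)\}$. Since $(b+d)(c+d)=d-\Delta$, this cell contributes $abc(d-\Delta)/\Pi$ to the conditional mean of $\zeta_j\zeta_k$. In the same way, cells $11$, $01$ and $10$ contribute
\[
bcd(a-\Delta)/\Pi,\qquad -abd(c+\Delta)/\Pi,\qquad -acd(b+\Delta)/\Pi .
\]
Now $\Delta=ad(1-e^{-\Theta_{jk}})\ge t_{jk}\,ad\ge0$. Summing the contributions with and without their signs gives, conditionally,
\[
\E[\zeta_j\zeta_k]=-\Delta\Gamma/\Pi,\qquad \E|\zeta_j\zeta_k|\le(4abcd+\Delta\Gamma)/\Pi .
\]
Because $ad\ge bc$ and $a+b+c+d=1$, we have $\Gamma\ge bc$. Hence $t_{jk}\,abcd\le\Delta\Gamma$. Averaging over the other coordinates yields
\[
N_{jk}\le-5\,\E[\zeta_j\zeta_k].
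\]
For $y\ge0$ it follows that
\[
0\le\E\Big(\sum_jy_j\zeta_j\Big)^2\le\sum_jv_jy_j^2-\frac15\sum_{j,k}N_{jk}y_jy_k ,
\]
which is \eqref{eq:quad}.

The symmetric nonnegative matrix $M=(N_{jk}/\sqrt{v_jv_k})$ therefore has spectral radius at most $5$. Taking a Perron vector on each connected component gives a strictly positive $z$ with $Mz\le5z$. Set $y_j=z_j/\sqrt{v_j}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Exactness and the running time follow from \eqref{eq:product}. Fix $j$, and condition on $X_{-j}$ and on a set $A$ containing $j$. Then $X_j$ is Bernoulli$(u_j)$, and the edge spins are independent given $X_j$. Only those at $j$ have laws that depend on $X_j$. By \eqref{eq:alpha}, the two laws of $S_{jk}$ have affinity
\[
\sum_{s=\pm1}\frac{\sqrt{1-\alpha_{jk}^2}\,(1+\alpha_{kj}s\sigma_k)}{2\sqrt{1-t_{jk}^2}}
=(1+t_{jk}\,y_k/y_j)^{-1/2}.
\]
Hence \eqref{eq:latent} and \eqref{eq:aff} give
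\begin{equation}\label{eq:cost}
d_j\ge v_j\,\E\big[\one\{j\in A\}\,e^{-C_j}\big],\qquad C_j=\sum_{k\in A}t_{jk}\,y_k/y_j .
\end{equation}
By Step 1 and Lemma~\ref{lem:weights},
\[
P(j\in A)=\tfrac45v_j,\qquad
\E\big[\one\{j\in A\}C_j\big]=\tfrac4{25}\sum_kN_{jk}\,y_k/y_j\le\tfrac45v_j .
\]
Thus $\E[C_j\mid j\in A]\le1$. Jensen's inequality gives $d_j\ge\frac4{5e}v_j^2\ge v_j^2/4$.
\end{proof}

By \eqref{eq:upper} and Theorem~\ref{thm:fast}, a family of ferromagnets has knockoffs with separations bounded away from zero if and only if its conditional variances $v_j$ are bounded away from zero. For small $v_j$, however, $v_j^2$ is far below the upper bound. Our main result closes this gap up to a logarithm.

\begin{theorem}\label{thm:main}
For every ferromagnet and every integer $m\ge1$, there is a decoupling variable whose knockoffs satisfy
\[
d_j\ge\frac{v_j\,(4v_j)^{4/m}}{32\,m}\qquad\text{for all }j.
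\]
In particular, for any $v\in(0,1/4]$, the choice $m=\lceil4\log(1/v)\rceil$ gives
\[
d_j\ge\frac{v_j}{420\log(1/v)}\qquad\text{for all }j\text{ with }v_j\ge v .
\]
\end{theorem}

We will first reveal enough of $X$ that each remaining feature typically has a conditional variance of constant order. Squaring it then costs only a constant factor. This requires two lemmas.

\begin{lemma}\label{lem:replace}
Partition the coordinates of a ferromagnet into blocks $B_1,\dots,B_m$, which may be empty. Let $g_i\ge0$ be a function of $x_{B_i}$, with all $g_i$ increasing or all decreasing. Put $\bar g_i=\E[g_i\mid X_{B_i^c}]$. Then $\E\prod_i\bar g_i\le\E\prod_ig_i$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:replace}]
We treat the increasing case, as the other is symmetric. Raising a coordinate outside $B_i$ reweights the conditional law of $X_{B_i}$ by an increasing function. By FKG, $\bar g_i$ is therefore increasing.

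For any increasing $F$, FKG applied conditionally on $X_{B_i^c}$ gives
\[
\E[g_iF]\ge\E\big[\bar g_i\,\E[F\mid X_{B_i^c}]\big]=\E[\bar g_iF].
\]
Replace $\bar g_i$ by $g_i$ for one $i$ at a time, taking $F$ to be the product of the other factors.
\end{proof}

Fix $j$, and write $\mu_b(x)=P(X_j=b,X_{-j}=x)$. The probability law
\[
Q_j(x)=\frac1{v_j}\cdot\frac{\mu_0(x)\mu_1(x)}{\mu_0(x)+\mu_1(x)}
\]
weights each configuration by its contribution to $v_j$. For a set $B$ not containing $j$, condition on the coordinates outside $B\cup\{j\}$ taking their values in $x$. Let $\rho_B(x)$ be the affinity between the resulting laws of $X_B$ given $X_j=0$ and given $X_j=1$.

\begin{lemma}\label{lem:affinity}
If $B$ contains each index other than $j$ independently with probability $1/m$, then
\[
\E_B\,\E_{Q_j}\big[\rho_B^4\big]\ge(4v_j)^{4/m}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:affinity}]
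The function $\nu=\sqrt{\mu_0\mu_1}$ is proportional to a ferromagnet on the coordinates other than $j$. Write $\E_\nu$ for expectation under that ferromagnet. Take any partition $B_1,\dots,B_m$ of these coordinates, and put
\[
G_i=\sum_{k\in B_i}\Theta_{jk}x_k,\qquad H=\Theta_{jj}+\sum_iG_i,\qquad
\bar g_i^{\pm}=\E_\nu\big[e^{\pm G_i/2}\mid x_{B_i^c}\big].
\]
Then $\mu_1=\nu e^{H/2}$ and $\mu_0=\nu e^{-H/2}$. The two laws defining $\rho_{B_i}$ have densities $e^{\pm G_i/2}/\bar g_i^\pm$ with respect to the conditional law under $\nu$. Hence $\rho_{B_i}=(\bar g_i^+\bar g_i^-)^{-1/2}$.

Each $G_i$ is increasing. Cauchy--Schwarz and Lemma~\ref{lem:replace} therefore give
\begin{align*}
\sum_x\nu\prod_i\rho_{B_i}^{-1}
&\le\Big(\sum_x\nu\,e^{\Theta_{jj}/2}\prod_i\bar g_i^+\Big)^{1/2}
\Big(\sum_x\nu\,e^{-\Theta_{jj}/2}\prod_i\bar g_i^-\Big)^{1/2}\\
&\le\Big(\sum_x\mu_1\Big)^{1/2}\Big(\sum_x\mu_0\Big)^{1/2}\le\frac12 .
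\end{align*}
Since $Q_j\le\nu/(2v_j)$, we obtain $\E_{Q_j}\prod_i\rho_{B_i}^{-1}\le1/(4v_j)$. By Jensen's inequality,
\[
\sum_{i=1}^m\E_{Q_j}\log\rho_{B_i}\ge\log(4v_j).
\]
Now assign the coordinates to blocks independently and uniformly. Each block has the law of $B$, so $\E_B\E_{Q_j}\log\rho_B\ge m^{-1}\log(4v_j)$. Another application of Jensen's inequality proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We precede the basic construction by two steps.
\begin{itemize}
\item \textbf{Step A:} Put each index in a set $U$ independently with probability $1/m$. For $k\in U$, let $\pi_k(b)=P(X_k=b\mid X_{U^c})$ and $\pi_k^*=\min\{\pi_k(0),\pi_k(1)\}$.
\item \textbf{Step B:} Given $X$ and $U$, put each $k\in U$ in a set $K$ independently with probability $\pi_k^*/\pi_k(X_k)$.
\end{itemize}
Let $R=(U,K,X_{K^c})$. As a function of $x_K$, the likelihood of $R$ is proportional to $\prod_{k\in K}1/\pi_k(x_k)$. So the law of $X_K$ given $R$ is a ferromagnet. Its conditional variances are
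\[
v_j(R)=\E\big[\Var(X_j\mid X_{-j},R)\mid R\big],
\]
and this expression is zero for $j\notin K$. Apply Theorem~\ref{thm:fast} to this ferromagnet, with its own weights and reference observation, to obtain $Z'$. Then $Z=(R,Z')$ is a decoupling variable, and
\begin{equation}\label{eq:square}
d_j\ge\tfrac14\,\E\big[v_j(R)^2\big].
\end{equation}

Condition on $U$ and $X_{U^c}$, with $j\in U$, and write $\rho=\rho_{U\setminus\{j\}}$. The event $j\in K$ has probability $2\pi_j^*$. Given this event, $X_j$ is Bernoulli$(1/2)$, while the laws of $X_{U\setminus\{j\}}$ given $X_j$ are unchanged. Once $X_{-j}$ is known, the membership of other indices in $K$ carries no information about $X_j$. Therefore \eqref{eq:aff} gives
\[
\E\big[v_j(R)\mid U,X_{U^c},\,j\in K\big]\ge\rho^2/4 .
\]
By Jensen's inequality, $\E[v_j(R)^2\mid U,X_{U^c}]\ge\pi_j^*\rho^4/8$. Also,
\[
\pi_j^*\ge\Var(X_j\mid X_{U^c})\ge\E[u_j(1-u_j)\mid X_{U^c}].
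\]
Since $\rho$ is a function of $U$ and $X_{U^c}$, and $P(j\in U)=1/m$, Lemma~\ref{lem:affinity} yields
\[
\E\big[v_j(R)^2\big]\ge\frac1{8m}\E_B\E\big[u_j(1-u_j)\rho_B^4\big]
=\frac{v_j}{8m}\E_B\E_{Q_j}\big[\rho_B^4\big]\ge\frac{v_j(4v_j)^{4/m}}{8m}.
\]
Together with \eqref{eq:square}, this proves the first claim. For the stated choice of $m$ and $v_j\ge v$, we have $(4v_j)^{4/m}\ge e^{-1}$ and $m\le4.73\log(1/v)$. The second claim follows.
\end{proof}

The cutoff $v$ can be avoided. Choose $m=2^i$ with probability $1/\{(i+1)(i+2)\}$ for $i\ge0$, and include $m$ in $Z$. With $L_j=\log(1/v_j)$, the value of $m$ in $[4L_j,8L_j)$ shows that this single construction has
\[
d_j\ge\frac{c\,v_j}{L_j\log^2(2+L_j)}\qquad\text{for every }j.
\]

\subsection{FDR and Power Analysis}

Suppose we observe $n$ independent copies of $(X,Y)$ and generate $(Z,\tilde X)$ independently for each, using any decoupling variable. Feature $j$ is null if $Y$ is independent of $X_j$ given $X_{-j}$. Fix $\delta\in(0,1)$, and put $\tau=\log(4p/\delta)$ and $s_j=\sqrt{d_j\tau/n}+\tau/n$. Define
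\[
T_j=\frac1n\sum_{i=1}^nY_i\big(X_{ij}-\E[X_{ij}\mid Z_i]\big),
\]
and define $\tilde T_j$ in the same way from $\tilde X_{ij}$. Let $W_j=(|T_j|-|\tilde T_j|)/s_j$. At level $q$, select $\hat{\mathcal S}=\{j:W_j\ge T\}$, where $T$ is the smallest nonzero $t\in\{|W_1|,\dots,|W_p|\}$ with
\[
1+\#\{j:W_j\le-t\}\le q\,\#\{j:W_j\ge t\}.
\]
Nothing is selected if there is no such $t$.

For bounded $Y$, let $f(x)=\E[Y\mid X=x]$, and let $D_jf(x_{-j})$ be the change in $f$ when $x_j$ goes from $0$ to $1$. Set $b_j=\min|D_jf|$ if $D_jf$ has constant sign, and $b_j=0$ otherwise. The sign is constant, for example, in linear and logistic models with main effects only.

\begin{theorem}\label{thm:power}
The set $\hat{\mathcal S}$ has FDR at most $q$ for every response law. Suppose also that $|Y|\le1$ and that
\[
\mathcal S^*=\{j:n\,d_j\,b_j^2\ge100\,\tau\}
\]
has at least $1/q$ elements. Then $P(\mathcal S^*\subseteq\hat{\mathcal S})\ge1-\delta$.

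For a ferromagnet and $n\ge4$, the knockoffs of Theorem~\ref{thm:main} with $v=1/n$ place in $\mathcal S^*$ every feature with
\[
n\,v_j\,b_j^2\ge C\log(n)\log(4p/\delta),
\]
where $C$ is a universal constant.
\end{theorem}

\begin{proof}
Swapping $X_j$ and $\tilde X_j$ preserves the law of $(X,\tilde X,Z)$. For null $j$ it also preserves the conditional law of $Y$. The swap changes the sign of $W_j$ and leaves the other statistics alone. Hence the nonzero null statistics have independent fair signs, given all magnitudes and the non-null signs. This property implies FDR control for the threshold above \citep{barber15,candes18}.

Conditional independence given $Z$ shows that $\E\tilde T_j=0$ and
\[
|\E T_j|=\big|\E[\Var(X_j\mid Z)\,D_jf(X_{-j})]\big|\ge b_jd_j .
\]
The summands of $T_j$ and $\tilde T_j$ are bounded by $1$ and have second moment at most $d_j$. By Bernstein's inequality, with probability at least $1-\delta$, both lie within $2s_j$ of their means for every $j$. On this event all $W_j\ge-2$.

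For $j\in\mathcal S^*$, the bound $b_j\le2$ gives $s_j\le0.12\,b_jd_j$, so $W_j>4$. The value $t=\min_{j\in\mathcal S^*}W_j$ therefore satisfies the threshold inequality, and all of $\mathcal S^*$ is selected. Finally, the last condition of the theorem forces $v_j\ge1/n$, so Theorem~\ref{thm:main} gives $d_j\ge v_j/(420\log n)$.
\end{proof}

No valid test can avoid the factor $v_j$. Let $Y\in\{-1,1\}$, with $|f|\le1/2$ and $|D_jf|\le b$. Replacing $f$ by $\E[f\mid X_{-j}]$ makes feature $j$ null and changes the regression function by $\zeta_jD_jf$. Bounding Kullback--Leibler divergence by $\chi^2$ divergence, the two sample laws have divergence at most $\frac43nv_jb^2$. By Pinsker's inequality, a test with level $\alpha$ under every null response law has power at most $\alpha+\sqrt{nv_jb^2}$. The condition on $nv_jb_j^2$ in Theorem~\ref{thm:power} is thus sharp up to its two logarithms.

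\subsection{Rare Features}

The construction of Theorem~\ref{thm:main} uses conditional probabilities and conditional samples that may be hard to compute. When $v_j$ is small only because the feature is rare, a variant of the fast sampler suffices. Let $\rho_j$ be the affinity between the laws of $X_{-j}$ given $X_j=0$ and given $X_j=1$. It does not depend on the field $\Theta_{jj}$.

\begin{theorem}\label{thm:rare}
For every ferromagnet there is an exact knockoff sampler with $d_j\ge\rho_j^8\,v_j/870$ for all $j$. Given $X'$ and $O(p)$ precomputed numbers, it takes $O(p+|\mathcal E|)$ operations.
\end{theorem}

\begin{proof}
Here let $\pi_j(b)=P(X_j=b)$, $\pi_j^*=\min_b\pi_j(b)$ and $\kappa_j(b)=\pi_j^*/\pi_j(b)$. Put each $j$ in $K$ independently with probability $\kappa_j(X_j)$, so that $P(j\in K)=2\pi_j^*$. Define
\[
w_j=\Big\{\frac1{u_j\kappa_j(1)}+\frac1{(1-u_j)\kappa_j(0)}\Big\}^{-1}
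=P(j\in K\mid X_{-j})\,\Var(X_j\mid X_{-j},\,j\in K).
\]
Then $w_j\le2\pi_j^*$ and $w_j\le u_j(1-u_j)\le|\zeta_j|$. By \eqref{eq:aff}, $\bar w_j=\E w_j\ge\pi_j^*\rho_j^2/2$.

Let $c_j=\bar w_j^2/\{20(\pi_j^*)^2v_j\}$. Put each $j$ in $A'$ independently with probability $c_jw_j(X')$, which is at most $1/5$. Run Steps 2--4 with $A=A'\cap K$ and weights $y_j'=y_j/(c_j\pi_j^*)$, and include $A'$ and $K$ in $Z$. This multiplies \eqref{eq:product} by $\prod_{j\in A}\kappa_j(x_j)$, so $Z$ is still a decoupling variable.

The argument for \eqref{eq:cost} now gives
\[
d_j\ge\E\big[\one\{j\in A'\}\,w_j(X)\,e^{-C_j'}\big],\qquad C_j'=\sum_{k\in A}t_{jk}\,y_k'/y_j' .
\]
The weight $\one\{j\in A'\}w_j(X)$ has mean $c_j\bar w_j^2$. The set $A'$ is independent of $(X,K)$, and $\E[w_j(X)\one\{k\in K\}]\le4\pi_j^*\pi_k^*$. Hence
\[
\E\big[\one\{j\in A'\}w_j(X)C_j'\big]
\le\sum_k4\pi_j^*\pi_k^*c_jc_kN_{jk}\frac{y_k'}{y_j'}
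\le20(c_j\pi_j^*)^2v_j=c_j\bar w_j^2 .
\]
Jensen's inequality gives $d_j\ge c_j\bar w_j^2/e\ge(\pi_j^*)^2\rho_j^8/(320\,e\,v_j)$. The claim follows from $\pi_j^*\ge v_j$.
\end{proof}

\subsection{Weights Unknown}

The weights of Lemma~\ref{lem:weights} involve expectations under the model. They affect only separation: \eqref{eq:product} holds for any positive weights and any $X'$ chosen independently of the data.

With $y\equiv1$ no precomputation is needed. Sum \eqref{eq:cost} over $j$ after dividing by $v_j$, and apply Jensen's inequality with \eqref{eq:quad}. This gives the averaged guarantee
\[
\sum_jd_j/v_j\ge\tfrac14\sum_jv_j .
\]

The guarantee for each feature can be recovered from a separate pool of unlabeled observations. Suppose $\min_jv_j\ge v$ and the pool has at least $8p^2v^{-2}\log(2p^2/\delta)$ members. Estimate $v_j=\frac12\E|\zeta_j|$ and $N_{jk}$ by pool averages. Compute $y$ from the estimated matrix $\hat M$ as in Lemma~\ref{lem:weights}, and draw each $X'$ uniformly from the pool.

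By Hoeffding's inequality, with probability at least $1-\delta$, all averages of $|\zeta_j|$ and of $|\zeta_j\zeta_k|$ for $j\ne k$ are within $v/(4p)$ of their means. Then $\hat v_j\ge\frac78v_j$, and \eqref{eq:quad} bounds the spectral radius of $\hat M$ by $(5+\frac14)\cdot\frac87=6$. Conditionally on the pool, \eqref{eq:cost} gives
\[
d_j\ge\tfrac45\,v_j\hat v_j\,e^{-6/5}\ge v_j^2/5\qquad\text{for all }j .
\]
No partition function is evaluated, and no Markov chain has to mix.

\section{Counterexamples}

If every $v_j\ge1/10$, a ferromagnet has knockoffs with $\sum_jd_j\ge p/400$. This fails if the couplings may be negative. It also fails if we keep total positivity but allow the higher-order interactions of the multivariate Bernoulli model. Part (a) below is an instance of the familiar covariance constraint on knockoffs \citep{candes18,bates21}.

\begin{theorem}\label{thm:counter}
For all sufficiently large even $p$, the following laws on $\{0,1\}^p$ exist, each with $\min_jv_j\ge1/10$.
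\begin{enumerate}
\item[(a)] An Ising model for which every knockoff has $\sum_jd_j\le2$.
\item[(b)] A strictly positive, totally positive law for which every knockoff has $\sum_jd_j\le C\sqrt p\,(\log p)^{3/2}$, where $C$ is universal.
\end{enumerate}
\end{theorem}

\begin{proof}
Take any knockoff, and condition on the unordered pairs $\{X_j,\tilde X_j\}$. By swap invariance, $X$ is then uniform on a subcube $F$ whose free coordinates are those with $X_j\neq\tilde X_j$. In particular, $\E\dim F=2\sum_jd_j$. Write $|x|=\sum_jx_j$.

\textbf{Part (a).} Let $P(x)\propto\exp\{-(|x|-p/2)^2\}$, an Ising model with all couplings equal to $-2$. For each integer $i$,
\[
P(|X|=p/2+i)\le e^{-i^2}P(|X|=p/2).
\]
Summing gives $P(|X|=p/2)>0.56$ and $\Var|X|<1$. When $|x|=p/2$, all conditional log odds are $\pm1$, so $v_j>0.56\,e/(1+e)^2>1/10$. Finally, $\Var|X|\ge\E\Var(|X|\mid F)=\frac12\sum_jd_j$.

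\textbf{Part (b).} We lower the probability of a sparse set that every large subcube meets in nearly the average proportion. Let $r=\lceil\sqrt{p\log p}\,\rceil$ and $\ell=2r+2$. Let $1/\varepsilon$ be the size of a Hamming ball of radius $\ell$, so that $\varepsilon\ge(p+1)^{-\ell}$.

Give the points of the cube independent uniform labels in $[0,1]$. Let $\mathcal C$ consist of the points whose label is the smallest within distance $\ell$. Each point lies in $\mathcal C$ with probability $\varepsilon$, and distinct points of $\mathcal C$ are more than $\ell$ apart.

Membership indicators are independent for points at mutual distance greater than $2\ell$. Greedy coloring thus splits them into $\chi\le(p+1)^{2\ell}$ families, each consisting of independent variables. A sum of $N$ such indicators falls below its mean by $a$ or more with probability at most $\exp\{-2a^2/(\chi N)\}$ \citep[Theorem 2.1]{janson04}.

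Put $D=\lceil(4\ell+2)\log_2(p+1)\rceil$. For a fixed subcube of dimension at least $D$, the chance that less than a fraction $\varepsilon/2$ of it lies in $\mathcal C$ is at most $e^{-p^2/2}$. There are $3^p$ subcubes. So with probability tending to one,
\begin{equation}\label{eq:fair}
|F\cap\mathcal C|\ge\tfrac12\varepsilon|F|\qquad\text{for every subcube }F\text{ with }\dim F\ge D .
\end{equation}

Let $P_*(x)\propto\exp\{(|x|-p/2)^2/p\}$. The mean of $P_*(\mathcal C)$ is $\varepsilon$. The mean $P_*$-mass within distance $r$ of $\mathcal C$ is at most $\varepsilon$ times the size of a ball of radius $r$, and this tends to zero. By Markov's inequality we can fix a set $\mathcal C$ satisfying \eqref{eq:fair} and
\[
P_*(\mathcal C)\le2\varepsilon,\qquad P_*\{x:\mathrm{dist}(x,\mathcal C)>r\}\ge1/2 .
\]
Define
\[
P(x)\propto P_*(x)e^{-h(x)},\qquad h(x)=\frac1p\sum_{z\in\mathcal C}\big(r-\mathrm{dist}(x,z)\big)_+^2 .
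\]

On any two-dimensional face, at most one term of $h$ is nonzero. The mixed second differences of $h$ are therefore at most $2/p$ in absolute value. Those of $\log P_*$ equal $2/p$, so $P$ is totally positive. The first differences of $\log P$ are at most $1+2r/p\le2$ in absolute value. Hence $v_j\ge e^2/(1+e^2)^2>1/10$.

Since $h\ge\log p$ on $\mathcal C$, we have $P(\mathcal C)\le4\varepsilon/p$. For any knockoff, \eqref{eq:fair} gives $P(\mathcal C)\ge\frac12\varepsilon\,P(\dim F\ge D)$. Thus $P(\dim F\ge D)\le8/p$, and
\[
2\sum_jd_j=\E\dim F\le D+8=O\big(\sqrt p\,(\log p)^{3/2}\big).\qedhere
\]
\end{proof}

\section{Conclusions and Discussions}

For ferromagnetic Ising features, the single-feature quantities $v_j$ determine, up to a logarithm, the separations that exact knockoffs can achieve together. Dense graphs, strong couplings and phase transitions matter only through these quantities. By \eqref{eq:recon}, knockoffs satisfying the compatibility condition assumed by \citet{xie18} exist whenever the $v_j$ are bounded below, and Section~\ref{sec:construction} samples them. Theorem~\ref{thm:counter} shows that this guarantee does not extend to general Ising or multivariate Bernoulli laws, whatever construction is used.

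Our results assume that the Ising parameters are known, and we have not optimized the constants or tested the samplers on data. Two questions remain open. We do not know whether the logarithm in Theorem~\ref{thm:main} can be removed. We also do not know whether its bound can be attained in polynomial time for every ferromagnet. The linear-time samplers are proved optimal up to a constant only for features whose $v_j$ or $\rho_j$ is bounded away from zero.

\end{document}
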